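\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[a4paper,margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pp}{\mathsf P_+}
\newcommand{\Pz}{\mathsf P_0}
\newcommand{\Mp}{\mathsf M_+}
\newcommand{\Mz}{\mathsf M_0}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{\bf Minimax Rates for Size--Shape Modeling of Shape-Constrained Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Positive and monotone functional data can be decomposed into a size and a shape, with shapes compared in the Wasserstein metric. For $n$ twice differentiable trajectories, each measured with noise at $N$ points, Kundu and M\"uller (2024) obtained the rate $n^{-1/2}+(\log n/N)^{1/6}$ for Fr\'echet means and global Fr\'echet regression. We show that in their model for positive trajectories the minimax rate is $n^{-1/2}+(N\log n)^{-3/2}+N^{-2}$. It is attained when the noise has an unknown distribution and only a finite variance. The parametric rate thus requires of order $n^{1/3}/\log n$ measurements per subject, in place of $n^3\log n$. For the simultaneous recovery of all subjects, the exponent $1/6$ improves to the optimal $1/2$. We also obtain rates for every H\"older smoothness above one, for the fitted trajectory in the $L^2$ norm, for positive trajectories that may approach zero and for monotone trajectories. These rates are optimal, including logarithmic factors, as long as $\log n$ is at most a stated power of $N$.
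\end{abstract}

\noindent\textbf{Keywords:} bias correction, Fr\'echet regression, minimax rate, monotonicity, positivity, Wasserstein metric.

\section{Introduction}

Many samples of curves, among them activity profiles and growth curves, are positive or monotone by nature. Kundu and M\"uller (2024) proposed to split each such curve into a Euclidean size and a shape that is a probability distribution, and to average the two parts separately. For $n$ subjects with at least $N$ noisy measurements each, their Theorem 4.1 recovers all shapes at the Wasserstein rate $(\log n/N)^{1/6}$. Their Theorem 4.2 carries this term over to Fr\'echet regression (Petersen and M\"uller, 2019). By comparison, an ordinary mean function of smoothness $s$ can be estimated from a common grid at the rate $n^{-1/2}+N^{-s}$ (Cai and Yuan, 2011). This raises the question of how much accuracy the nonlinear geometry really costs.

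Averaging shapes means averaging inverse functions, an operation studied in curve registration by Liu and M\"uller (2004) and Dupuy et al.\ (2011). Its statistical difficulty is best understood when one observes $N$ independent draws from each of $n$ distributions (Bigot et al., 2018; Peng et al., 2026). For that model, Bourarach et al.\ (2026) found the minimax rate $n^{-1/2}+(N\log n)^{-(s+1)/2}+N^{-(s+1)}$ for densities of smoothness $s$ that are bounded below, and $n^{-1/2}+(N\log n)^{-1/4}+N^{-1/2}$ for arbitrary distributions. This is the closest work to ours, and its two middle terms reappear below for positive data. Its estimator rests on the fact that expected order statistics are known linear functionals of the quantile function. No such identity is available for curves measured with additive errors of unknown distribution.

We construct, for each subject, an estimate of the quantile function whose bias is far smaller than its error. Averaging over subjects then removes most of the error. For twice differentiable trajectories the resulting rates are as follows.

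\begin{center}\small
\begin{tabular}{lll}
\hline
Trajectories & All subjects & Fr\'echet mean and regression\\ \hline
positive, bounded below & $(\log n/N)^{1/2}$ & $n^{-1/2}+(N\log n)^{-3/2}+N^{-2}$\\
positive & $(\log n/N)^{1/4}$ & $n^{-1/2}+(N\log n)^{-1/4}$\\
monotone, slope bounded below & $(\log n/N)^{2/5}$ & $n^{-1/2}+N^{-4/5}(\log n)^{-6/5}$\\
monotone & $(\log n/N)^{1/5}$ & $n^{-1/2}+N^{-1/5}(\log n)^{-3/10}$\\ \hline
\end{tabular}
\end{center}

\noindent Every entry has a matching lower bound. The last three entries of the right column assume $\log n\le N^{1/3}$, and the others hold whenever $\log n/N\to0$. The first and last rows are the settings of Kundu and M\"uller (2024). In the first row we also estimate the fitted trajectory itself, by a positive function, at the $L^2$ rate $n^{-1/2}+(N\log n)^{-1}$ for $\log n\le N^{1/3}$, and this is optimal too.

Several of our tools are established. Polynomial approximation of logarithmic degree, and lower bounds by moment matching, go back to Lepski et al.\ (1999) and Cai and Low (2011). Taylor corrections built from U-statistics or independent subsamples were developed by Zhou et al.\ (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026), who also allow logarithmic order. Our pilot is a median of means (Nemirovsky and Yudin, 1983). The additional obstacle here is that the subsample estimates are themselves biased, through thinning of the grid and through smoothing. We remove the first bias with a second layer of denser subsamples, and the second by truncating a power series that runs over resolution levels.

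Section 2 describes the decomposition and Section 3 the regression target. Section 4 contains the estimators and the upper and lower bounds, and Section 5 a short discussion. All proofs are in the Appendix.

\section{Size and Shape of Constrained Functional Data}

\subsection{Positive functional data}
A positive trajectory $Y$ on $[0,1]$ has size $\xi=\tau=\int_0^1Y$ and shape density $Y/\tau$. We put $G(t)=\int_0^tY$. For a fixed $\kappa>0$ we consider the classes
\[
\Pp:\ Y\ge\kappa,\qquad\qquad \Pz:\ Y>0\text{ and }\tau\ge\kappa .
\]

\subsection{Monotone functional data}
A strictly increasing trajectory has size $\xi=(Y(1)-Y(0),Y(0))$. Here we put $G=Y$ and consider
\[
\Mp:\ Y'\ge\kappa,\qquad\qquad \Mz:\ Y\text{ strictly increasing and }Y(1)-Y(0)\ge\kappa .
\]
We call $\Pp$ and $\Mp$ the regular classes.

For both types of data the shape has distribution function $F=(G-G(0))/\rho$, where $\rho=G(1)-G(0)\ge\kappa$. Its quantile function is
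\begin{equation}\label{eq:theta}
Q(u)=\int_0^1\one\{\theta(t,u)\ge0\}\,dt,\qquad \theta(t,u)=(1-u)G(0)+uG(1)-G(t).
\end{equation}
Note that $\theta(t,u)=\rho\{u-F(t)\}$ is linear in $Y$. With $\|\cdot\|$ the norm of $L^2[0,1]$, the decomposition metric of Kundu and M\"uller (2024) is
\[
d^2(Y_1,Y_2)=|\xi_1-\xi_2|^2+\|Q_1-Q_2\|^2 .
\]
The last term is the squared 2-Wasserstein distance between the shapes. We identify $Y$ with $(\xi,Q)$, so that $d$ is a Hilbert space distance. These pairs lie in the closed convex set on which $\rho\ge0$ and $Q$ is nondecreasing with values in $[0,1]$. We write $\proj$ for the projection onto this set, which is 1-Lipschitz.

\section{Fr\'echet regression for the decomposition}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ is a Euclidean predictor with covariance matrix $\Sigma$. Global Fr\'echet regression at a fixed $x$ minimizes $\E[W d^2(Y,\cdot)]$, where $W=1+(X-\E X)^T\Sigma^{-1}(x-\E X)$. Since $\E W=1$, the minimizer is
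\[
Y_\oplus(x)=\proj\E[W(\xi,Q)].
\]
The sample weights are $W_i=1+(X_i-\bar X)^T\hat\Sigma^{-1}(x-\bar X)$, with $\bar X$ and $\hat\Sigma$ the empirical mean and covariance. If the trajectories were observed exactly, one would use the oracle estimate
\[
Y^{\rm or}_\oplus(x)=\proj\Big(n^{-1}\sum_iW_i(\xi_i,Q_i)\Big).
\]
The Fr\'echet mean is the case $W=W_i=1$, and all results below include it.

\section{Estimation and Convergence}

\subsection{Recovery of individual components}

We observe $Z_{ij}=Y_i(j/N_i)+\varepsilon_{ij}$ for $j=1,\dots,N_i$. Fix $s>1$ and let $m=\lceil s\rceil-1$. The norm $\|Y\|_{C^s}$ is the largest of $\|Y\|_\infty,\dots,\|Y^{(m)}\|_\infty$ and the H\"older constant of order $s-m$ of $Y^{(m)}$.
\begin{enumerate}[label=(A\arabic*)]
\item Given all $(X_i,Y_i)$, the errors are independent, with mean zero and variance at most $\sigma^2$.
\item $N_i\ge N=N(n)$ for all $i$, and $\log n/N\to0$.
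\item Almost surely $\|Y\|_{C^s}\le M$, and $Y$ belongs to a given one of the four classes.
\item $\E|X|^4<\infty$ and $\Sigma$ is positive definite.
\end{enumerate}
The errors need not be identically distributed, so (A1) covers Poisson counts, for example. The conditions of Kundu and M\"uller (2024) for positive data imply (A1)--(A3) for $\Pp$ with $s=2$. Their conditions for monotone data give $\Mz$ with $s=2$, apart from the bound on $|Y(0)|$. That bound and (A4) serve only to give the oracle its rate $n^{-1/2}$, since for monotone data our subject-level errors before projection do not change when a constant is added to $Y$.

The rates are governed by the following exponents, and we set $\beta_1=\min(\beta,1)$.
\[
\begin{array}{c|cccc}
 &\Pp&\Pz&\Mp&\Mz\\ \hline
\alpha&1/2&1/2&s/(2s+1)&s/(2s+1)\\
\beta&s+1&1/2&s&1/2\\
\gamma&(s-1)/(s+1)&1/3&1/3&1/3
\end{array}
\]
All $O_p$ statements are uniform over (A1)--(A3), for fixed $s,M,\kappa,\sigma$ and a fixed law of $X$.

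For a tuning parameter $L\in[1,\log n]$ put
\[
a=(L/N)^\alpha,\qquad\delta=a/L,\qquad K=\lceil2L\rceil,\qquad J=3K+5 .
\]
We describe the construction for one subject and drop the index $i$. Assign the odd-numbered measurements cyclically to $J$ \emph{coarse} groups, and the even-numbered ones cyclically to $m+2$ \emph{fine} groups. Each group defines a function on $[0,1]$, whose value at $t$ is that of the polynomial of degree at most $m$ through the $m+1$ measurements of the group nearest to $t$. Call these functions $Z_1,\dots,Z_J$ and $\bar Z_1,\dots,\bar Z_{m+2}$.

Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $m$ on the dyadic intervals of length $2^{-j}$. Put $j_0=\lfloor\log_2(N/L)/(2s+1)\rfloor$ and $j_1=\lfloor\log_2(N/L)\rfloor$. For $z\in\mathbb C$ define
\[
\hat G_k(t;z)=\begin{cases}\int_0^tZ_k&\text{(positive data)},\\[1mm]
\Pi_{j_0}Z_k(t)+\sum_{j=j_0+1}^{j_1}z^{j-j_0}(\Pi_j-\Pi_{j-1})Z_k(t)&\text{(monotone data)}.\end{cases}
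\]
In the monotone case, $z=0$ balances bias and variance, while $z=1$ gives an almost unbiased but very noisy estimate.

Let $\hat\theta_k(t,u;z)$ be $\theta(t,u)$ with $\hat G_k(\cdot\,;z)$ in place of $G$. The pilot $\tilde\theta(t,u)$ is the median of $\hat\theta_k(t,u;0)$ over $K<k\le J$. Likewise, $\tilde\xi$ is the coordinatewise median of the sizes computed from these $\hat G_k(\cdot\,;0)$. Put
\[
\tilde Q(u)=\int_0^1\one\{\tilde\theta(t,u)\ge0\}\,dt,\qquad\tilde Y=\proj(\tilde\xi,\tilde Q).
\]

\begin{thm}\label{thm:ind}
Under (A1)--(A3), with $L=\log n$,
\[
\max_{i\le n}|\tilde\xi_i-\xi_i|=O_p\big((\log n/N)^{\alpha}\big),\qquad
\max_{i\le n}d(\tilde Y_i,Y_i)=O_p\big((\log n/N)^{\alpha\beta_1}\big).
\]
\end{thm}

\subsection{Bias-corrected estimation and theory}

For the population targets we take
\[
L=\min(\log n,N^\gamma),\qquad\omega=c_0/\delta,\qquad\zeta=\frac1{64s(s+1)},\qquad R=2^{s-1/2},
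\]
where $c_0=c_0(s,M,\kappa,\sigma)>0$ is a small constant specified in Appendix A.2.

\emph{Extension.} In the regular classes $G$ is bounded in $C^\beta$, and we extend it by the reflection of Hestenes (1941). Choose $\varrho_1,\dots,\varrho_{\lceil\beta\rceil}$ with $\sum_j\varrho_j(-1/j)^l=1$ for $0\le l<\lceil\beta\rceil$, and set
\[
G(-t)=\sum_j\varrho_jG(t/j),\qquad G(1+t)=\sum_j\varrho_jG(1-t/j),\qquad0<t\le1 .
\]
Derivatives of order less than $\lceil\beta\rceil$ match at $0$ and $1$, so the extension is bounded in $C^\beta$. Hence $G'\ge\kappa/2$ on $I=[-t_0,1+t_0]$ for some $t_0=t_0(s,M,\kappa)\in(0,1]$. The same formulas extend $\hat G_k$, and thereby $\theta$, $\hat\theta_k$ and $\tilde\theta$, to $t\in I$. In the other two classes we set $t_0=0$.

\emph{Smoothing the indicator.} Let $\chi$ be smooth, even, supported in $[-1/2,1/2]$ and equal to one near zero. Define $H$ by $H(-\infty)=0$ and $H'(y)=(2\pi)^{-1}\int\chi(v)e^{\mathrm ivy}dv$. We replace the indicator in \eqref{eq:theta} by $H(\omega\theta)$, and estimate this quantity almost without bias.

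\emph{Correcting for the coarse grids.} Put $m'=m$ in $\Pp$ and $m'=0$ otherwise. Fix $(t,u)$. For positive data let $\Lambda$ be the linear functional $Y\mapsto\theta(t,u)$. Let $\Lambda_kg$ be the value of $\hat\theta_k$ when the data of group $k$ are replaced by the values of the function $g$ at the same times. Define
\[
e_k^{(r)}=\omega(\Lambda-\Lambda_k)\bar Z_r,\qquad 1\le k\le K,\quad1\le r\le m' .
\]

\emph{The estimator.} For $w\in\mathbb C^K$ let $U_0[w]=1$ and
\begin{equation}\label{eq:U}
U_l[w]=\ave_{k_1,\dots,k_l}\ \sum_{j=0}^{\min(l,m')}\binom lj\prod_{r=1}^je^{(r)}_{k_r}\prod_{r=j+1}^lw_{k_r},
\end{equation}
where the average is over ordered tuples of distinct indices in $\{1,\dots,K\}$. With $\tilde y=\omega\tilde\theta(t,u)$ and $v_k(z)=\omega\hat\theta_k(t,u;z)$, form the polynomial
\begin{equation}\label{eq:B}
B(z)=\sum_{l=0}^K\frac{H^{(l)}(\tilde y)}{l!}\,U_l\big[(v_k(z)-\tilde y)_{k\le K}\big].
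\end{equation}
Let $T(t,u)$ be the sum of its coefficients of degree at most $D$. For positive data $B$ is constant and $D=0$. For monotone data $D$ is the least integer with $R^D\ge e^{\zeta L}\delta^{-(\beta-\beta_1)}$. Put
\[
\hat Q(u)=-t_0+\int_IT(t,u)\,dt .
\]
Let $\hat\xi$ be the size of $Y^*=\Pi_{j_*}\bar Z_{m+2}$, where $\delta/2<2^{-j_*}\le\delta$. The regression estimate is
\[
\hat Y_\oplus(x)=\proj\Big(n^{-1}\sum_iW_i(\hat\xi_i,\hat Q_i)\Big).
\]
The constraint is imposed only after averaging, since projecting each $\hat Q_i$ would reintroduce bias.

\begin{thm}\label{thm:main}
Under (A1)--(A4),
\[
d\big(\hat Y_\oplus(x),Y^{\rm or}_\oplus(x)\big)=O_p\big(\delta^\beta+n^{-1/2-\zeta}\big),\qquad
d\big(\hat Y_\oplus(x),Y_\oplus(x)\big)=O_p\big(n^{-1/2}+\delta^\beta\big).
\]
In particular, in $\Pp$,
\[
d\big(\hat Y_\oplus(x),Y_\oplus(x)\big)=O_p\big(n^{-1/2}+(N\log n)^{-(s+1)/2}+N^{-s}\big).
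\]
\end{thm}

When $\delta^\beta=o(n^{-1/2})$, the estimate is thus equivalent to the oracle to first order.

Convergence in $d$ does not by itself control the values of the fitted curve. To obtain such control in $\Pp$, we estimate the quantile density $q=Q'$. Let $T'$ be constructed like $T$, with $H'$ in place of $H$. Let $Q^*(u)=\int_0^1\one\{\Lambda\bar Z_{m+1}\ge0\}dt$, and let $q^*(u)$ be its difference quotient with step $N^{-1/8}$ if $u\le1/2$ and $-N^{-1/8}$ otherwise. Extend $Y^*$ to $I$ by the formula that expresses $G'$ there in terms of $Y$. Put
\[
\hat q(u)=q^*(u)+\omega\int_I\{\hat\tau-q^*(u)Y^*(t)\}\,T'(t,u)\,dt,\qquad\hat\tau=\hat\xi .
\]
For $c_*\in(0,1/2]$ let $\mathcal D$ be the set of densities on $[0,1]$ with values in $[c_*,1/c_*]$. For $p\in\mathcal D$ let $p^\dagger\in\mathcal D$ be the density whose quantile density is $p$. To make sure that the target is a positive function, we assume the following.
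\begin{enumerate}[label=(A\arabic*),start=5]
\item $\E[W\tau]\ge c_*$ and $\E[Wq]\in\mathcal D$.
\end{enumerate}
For the Fr\'echet mean this holds automatically if $c_*\le\min(\kappa,\kappa/M)$. Let $\hat p$ be the $L^2$ projection of $n^{-1}\sum_iW_i\hat q_i$ onto $\mathcal D$, and put $\check Y_\oplus(x)=\max(c_*,n^{-1}\sum_iW_i\hat\tau_i)\,\hat p^\dagger$.

\begin{thm}\label{thm:curve}
In $\Pp$, under (A1)--(A5), the function $\check Y_\oplus(x)$ is positive and
\[
\|\check Y_\oplus(x)-Y_\oplus(x)\|=O_p\big(n^{-1/2}+(NL)^{-s/2}\big).
\]
\end{thm}

\subsection{Optimality}

\begin{thm}\label{thm:lower}
Let $N_i=N$, let the errors be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and assume (A2) and (A4). Let $\kappa\le1/2$, and let $M$ exceed a constant depending only on $s$. Put $\delta_0=(\log n/N)^\alpha/\log n$. There is $c>0$ such that, for all large $n$ and all estimators $\hat Y_i$ and $\hat Y$, each of the following events has probability at least $1/4$ under some law satisfying (A3).
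\begin{enumerate}[label=(\roman*)]
\item $\max_id(\hat Y_i,Y_i)\ge c(\log n/N)^{\alpha\beta_1}$.
\item $d(\hat Y,Y_\oplus(x))\ge c(n^{-1/2}+\delta_0^\beta)$. In $\Pp$ the right side may be replaced by $c(n^{-1/2}+\delta_0^\beta+N^{-s})$.
\item In $\Pp$, $\|\hat Y-Y_\oplus(x)\|\ge c\{n^{-1/2}+(N\log n)^{-s/2}\}$. Here the law also satisfies (A5).
\end{enumerate}
\end{thm}

Theorem \ref{thm:ind} is therefore optimal in all four classes, and Theorem \ref{thm:main} is optimal in $\Pp$, throughout the range (A2). The remaining upper bounds are optimal when $\log n\le N^\gamma$. For $\Pp$ with $s=2$, the rate $n^{-1/2}$ is attainable in the metric $d$ if and only if $N\gtrsim n^{1/3}/\log n$, and in $L^2$ if and only if $N\gtrsim n^{1/2}/\log n$.

\section{Discussion}

The four classes follow one rule. The linear functionals $\theta$ can be recovered for all subjects with accuracy $a$. Pooling subjects improves the effective resolution to $a/\log n$, and the error for the population shape is this resolution raised to the smoothness $\beta$ of the quantile functions. For positive data bounded below, the grid adds a floor $N^{-s}$, as it does for ordinary mean functions.

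Some questions remain. Apart from Theorem \ref{thm:main} in $\Pp$, we have not shown that the population rates are optimal when $\log n>N^\gamma$. The tuning uses $s,M,\kappa$ and $\sigma$, the constants have not been optimized, and we have not studied finite-sample performance. Data-driven tuning and serially dependent errors are natural next steps.

\appendix
\section{Proofs}

Throughout, $n$ is large. The constants $c,C$ depend only on $s,M,\kappa,\sigma$, and at the regression step also on $c_*$, $x$ and the law of $X$. In statements about one subject, $\E$ and the moment norms $\|\cdot\|_p$ are conditional on all $(X_i,Y_i)$. We write $\psi(y)=(1+|y|)^{-2}$.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:groups}
There is a constant $C_1$, independent of $c_0$, such that for all $L\in[1,\log n]$, $t\in I$ and $u\in[0,1]$:
\begin{enumerate}[label=(\alph*)]
\item $\|\hat\theta_k(z)-\theta\|_2\le C_1a$ for $|z|\le1/2$; $|\E\hat\theta_k(z)-\theta|\le C_1a$ for $|z|\le R$; and $|\E\hat\theta_k(1)-\theta|\le C_1(L/N)^s$.
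\item $\|\tilde\theta-\theta\|_{2K+4}\le C_1a$, and the same holds for each coordinate of $\tilde\xi-\xi$.
\item In $\Pp$, $\|(\Lambda-\Lambda_k)\bar Z_r\|_2\le C_1a$ and $|\E(\Lambda-\Lambda_k)\bar Z_r+\E\hat\theta_k-\theta|\le C_1N^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each group is an equispaced grid. Its spacing $\ell$ is at most $CL/N$ for a coarse group and $C/N$ for a fine group. Its interpolant $Z$ is a linear combination of the measurements with weight functions $w_j(t)$. These are bounded, are supported in intervals of length $C\ell$, and reproduce polynomials of degree $m$. At most $m+1$ are nonzero at any $t$. Taylor's theorem and the inequality $(\int\phi w_j)^2\le\int|w_j|\int\phi^2|w_j|$ give
\begin{equation}\label{eq:interp}
\sup_t|\E Z(t)-Y(t)|\le C\ell^s,\qquad\operatorname{var}\Big(\int\phi Z\Big)\le C\ell\|\phi\|^2 .
\end{equation}

(a) The quantity $\theta(t,u)$ is a combination of boundedly many values of $G$ on $[0,1]$, with bounded coefficients. It suffices to prove the three bounds for $\hat G_k(t;z)-G(t)$ with $t\in[0,1]$. For positive data they follow from \eqref{eq:interp}.

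For monotone data, $\Pi_jg(t)=\int\phi g$ for a function $\phi$ with $\int|\phi|\le C$ and $\|\phi\|^2\le C2^j$. Also $|\Pi_jY-Y|\le C2^{-js}$. Hence, for $j_0\le j\le j_1$,
\[
|\E\Pi_jZ_k(t)-Y(t)|\le C2^{-js}\le Ca2^{-(j-j_0)s},\qquad
\operatorname{var}\Pi_jZ_k(t)\le C2^jL/N\le Ca^22^{j-j_0}.
\]
The first two bounds follow by summing geometric series, since $R2^{-s}<1$ and $2^{1/2}/2<1$. The third follows from $\hat G_k(\cdot\,;1)=\Pi_{j_1}Z_k$.

(b) The pilot is the median of $K'=2K+5$ independent variables, each with root mean squared error at most $Ca$. If its error exceeds $2Cay$ with $y\ge1$, then at least half of these variables have such an error. By Chebyshev's inequality this has probability at most $2^{K'}(2y)^{-K'}=y^{-K'}$. The error divided by $2Ca$ therefore has absolute moment of order $K'-1$ at most $K'$, and $K'^{1/(K'-1)}\le2$. The same argument applies to $\tilde\xi$.

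(c) We have $\Lambda g=\int\phi g$ with $\phi$ bounded. With $\ell$ the coarse spacing, $\Lambda_kg$ combines $O(1/\ell)$ values of $g$ with coefficients $O(\ell)$. Both functionals are thus bounded in the supremum norm. Since $\Lambda Y=\theta$ and $\Lambda_kY=\E\hat\theta_k$, the bound on the mean follows from \eqref{eq:interp}. Each measurement of a fine group affects $\bar Z_r$ at boundedly many coarse nodes. So $\Lambda_k\bar Z_r$ combines $O(1/\ell)$ measurements with coefficients $O(\ell)$, and its variance is at most $C\ell\le Ca^2$. Finally $\operatorname{var}\Lambda\bar Z_r\le C/N$ by \eqref{eq:interp}.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\bar H=H-\one_{[0,\infty)}$.
\begin{enumerate}[label=(\alph*)]
\item $|\bar H|\le C\psi$, and $|H^{(l)}|\le C\psi$ for all $l\ge1$, with $C$ independent of $l$.
\item $\|\int_I\psi(\theta(t,\cdot)/h)\,dt\|\le Ch^{\beta_1}$ for all $h>0$. In the regular classes this bound holds for each $u$.
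\item The function $Q_\omega(u)=-t_0+\int_IH(\omega\theta(t,u))\,dt$ satisfies $\|Q_\omega-Q\|\le C\delta^\beta$.
\item In $\Pp$, uniformly in $u$,
\[
\tau\omega\int_IH'(\omega\theta)\,dt=q(u)+O(\delta^s),\qquad\omega\int_IG'(t)H'(\omega\theta)\,dt=1+O(\delta^s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $H'$ decays rapidly and has integral one, so $\bar H$ decays rapidly. The functions $v^{l-1}\chi(v)$ and their first two derivatives are bounded by $Cl^22^{-l}\le C$. Two integrations by parts in the Fourier integral give the bound on $H^{(l)}$.

(b) In the regular classes, use $|\theta(t,u)|\ge\kappa|t-Q(u)|/2$. In the others, $\int\psi^2(\rho\{u-F(t)\}/h)\,du\le Ch$ for each $t$, and Minkowski's inequality applies.

(c) We have $Q_\omega-Q=\int_I\bar H(\omega\theta)\,dt$. For $\beta=1/2$ the claim follows from (a) and (b). In the regular classes let $\Gamma$ be the inverse of $G$ on $I$. Repeated differentiation of $\Gamma'=1/(G'\circ\Gamma)$ shows that $\Gamma'$ is bounded in $C^{\beta-1}$. With $y_u=(1-u)G(0)+uG(1)$, substitution gives
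\[
\int_I\bar H(\omega\theta)\,dt=\omega^{-1}\int_V\bar H(v)\,\Gamma'(y_u-v/\omega)\,dv,
\]
where the interval $V$ contains $[-\kappa t_0\omega/2,\kappa t_0\omega/2]$. All moments of $H'$ of positive order vanish. By integration by parts, all moments of $\bar H$ vanish, including that of order zero. Expand $\Gamma'$ about $y_u$, with remainder at most $C|v/\omega|^{\beta-1}$. The polynomial part contributes only tail integrals, which are smaller than any power of $1/\omega$. The total is $O(\omega^{-\beta})$.

(d) The same substitution turns the two expressions into $\tau\int_VH'(v)\Gamma'(y_u-v/\omega)\,dv$ and $\int_VH'$. Expand as in (c), using $\beta-1=s$ and $q(u)=\tau\Gamma'(y_u)$.
\end{proof}

The next lemma is the core of the bias correction. The re-expansion about the true value in its proof is a version of an identity of Zhou et al.\ (2021); see also Chang and Kuchibhotla (2026, Proposition 1.1).

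\begin{lemma}\label{lem:core}
Let $y\in\mathbb R$, $\lambda>0$ and $0\le\eta'\le\eta\le1/3$. Let the real variable $\tilde y$, the real polynomials $v_1,\dots,v_K$ of bounded degree, and the vectors $e^{(1)},\dots,e^{(m')}\in\mathbb R^K$ be independent. Put $b_k=\E v_k(1)-y$. Assume that $\|\tilde y-y\|_{2K+4}\le\lambda$ and that, for all $k$ and $r$,
\begin{gather*}
\|v_k(z)-y\|_2\le\lambda\quad(|z|=1/2),\qquad|\E v_k(z)-y|\le\lambda\quad(|z|=R),\\
|b_k|\le\eta,\qquad\|e_k^{(r)}\|_2\le\lambda,\qquad|\E e_k^{(r)}+b_k|\le\eta' .
\end{gather*}
Then the statistic $T$ defined from \eqref{eq:U} and \eqref{eq:B} satisfies
\begin{align*}
\|T-H(y)\|_2&\le C\psi(y)\,2^De^{5\lambda},\\
|\E T-H(y)|&\le C\psi(y)\big\{\eta'+\eta^{m'+1}+(2^{-K}+R^{-D})e^{5\lambda}\big\}.
\end{align*}
The term $R^{-D}$ may be omitted if the $v_k$ are constant in $z$. The same bounds hold for $T'-H'(y)$.
\end{lemma}

\begin{proof}
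Put $\Delta=y-\tilde y$. By Lemma \ref{lem:smooth}(a), for $l\ge1$ and $y'$ between $\tilde y$ and $y$,
\begin{equation}\label{eq:env}
|H^{(l)}(y')|\le C\psi(y)(1+|\Delta|)^2 .
\end{equation}
This is the only property of $H$ that we use, so the proof also applies to $H'$.

\emph{Truncation.} Let $B_1(z)=B(z)-H(\tilde y)$. Given $\tilde y$, the factors in each product in \eqref{eq:U} are independent. So $(2\lambda+|\Delta|)^l$ bounds the conditional $L^2$ norm of $U_l[v(z)-\tilde y]$ on $|z|=1/2$, and also the modulus of its conditional mean on $|z|=R$. For $l\le K$, H\"older's inequality gives
\[
\big\|(1+|\Delta|)^2(2\lambda+|\Delta|)^l\big\|_2\le(1+\lambda)^2(3\lambda)^l .
\]
Summing over $l$ with \eqref{eq:env}, we obtain
\[
\sup_{|z|=1/2}\|B_1(z)\|_2+\sup_{|z|=R}|\E B_1(z)|\le C\psi(y)e^{5\lambda}.
\]
By Cauchy's formula, the coefficient of $z^j$ in $B_1$ has $L^2$ norm at most $C\psi(y)2^je^{5\lambda}$, and its mean has modulus at most $C\psi(y)R^{-j}e^{5\lambda}$. Also $\|H(\tilde y)-H(y)\|_2\le C\psi(y)(1+\lambda)^3$ by \eqref{eq:env}. Summing over $j\le D$ proves the first claim. Summing over $j>D$ gives
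\[
|\E T-\E B(1)|\le C\psi(y)R^{-D}e^{5\lambda}.
\]
If the $v_k$ are constant, then $T=B(1)$.

\emph{Bias of $B(1)$.} Let $\bar U_l$ be $U_l$ with each $e^{(r)}$ replaced by its mean. By independence, $\E\{U_l[v(1)-\tilde y]\mid\tilde y\}=\bar U_l[b+\Delta]$. Expanding the products and using $\binom lj\binom{l-j}{i-j}=\binom li\binom ij$ gives
\[
\bar U_l[b+\Delta]=\sum_{i=0}^l\binom li\Delta^{l-i}\,\bar U_i[b].
\]
Consequently
\[
\E\{B(1)\mid\tilde y\}=\sum_{i=0}^K\frac{\bar U_i[b]}{i!}\sum_{j=0}^{K-i}\frac{H^{(i+j)}(\tilde y)\Delta^j}{j!}.
\]
The inner sum is a Taylor polynomial for $H^{(i)}(y)$, and $|\bar U_i[b]|\le(3\eta)^i\le1$. By \eqref{eq:env}, replacing each inner sum by $H^{(i)}(y)$ changes the total by at most
\[
C\psi(y)(1+|\Delta|)^2\sum_{i=0}^K\frac{|\Delta|^{K+1-i}}{i!\,(K+1-i)!}\le C\psi(y)\frac{(1+|\Delta|)^{K+3}}{(K+1)!}.
\]
The expectation of this is at most $C\psi(y)(1+\lambda)^{K+3}/(K+1)!\le C\psi(y)2^{-K}e^{4\lambda}$.

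It remains to bound $\sum_{i=1}^K\bar U_i[b]H^{(i)}(y)/i!$. The terms with $i>m'$ contribute at most $C\psi(y)\eta^{m'+1}$. For $1\le i\le m'$, the quantity $\bar U_i[b]$ would vanish if every $\E e^{(r)}$ were equal to $-b$, because $\sum_{j=0}^i(-1)^j\binom ij=0$. All factors are bounded by one, and each differs from this case by at most $\eta'$. Hence $|\bar U_i[b]|\le C\eta'$ for these $i$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
If $\one\{\tilde\theta\ge0\}\ne\one\{\theta\ge0\}$, then $|\theta|\le|\tilde\theta-\theta|$. Thus, for every $h>0$,
\begin{equation}\label{eq:sign}
|\one\{\tilde\theta\ge0\}-\one\{\theta\ge0\}|\le\psi(\theta/h)\,(1+|\tilde\theta-\theta|/h)^2 .
\end{equation}
Take $h=a$. By Lemma \ref{lem:groups}(b), the right side has $L^{K+2}$ norm at most $C\psi(\theta/a)$. By Minkowski's inequality and Lemma \ref{lem:smooth}(b), the variable $\|\tilde Q-Q\|$ has $L^{K+2}$ norm at most $Ca^{\beta_1}$. For $|\tilde\xi-\xi|$ the bound is $Ca$. Taking the maximum over subjects multiplies these norms by at most $n^{1/(K+2)}\le e$, and projection does not increase the error.
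\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:groups}, the moment conditions of Lemma \ref{lem:core} hold at each $(t,u)$ with
\[
y=\omega\theta,\qquad\lambda=C_1\omega a=C_1c_0L,\qquad\eta=C_1\omega(L/N)^s,\qquad\eta'=C_1\omega N^{-s}.
\]
Choose $c_0=\zeta/(5C_1)$. Then $e^{5\lambda}=e^{\zeta L}$ and $2^{-K}e^{5\lambda}\le e^{-L}$.

In $\Pp$, the bound $L\le N^{(s-1)/(s+1)}$ gives $\delta\ge N^{-s/(s+1)}$ and $(L/N)^s\le\delta^2$. So $\eta\le\zeta\delta$, $\eta^{m+1}\le\delta^s$ and $\eta'\le\delta^s$. In the other classes, $L\le N^{1/3}$ gives $\delta\ge(NL)^{-1/2}\ge N^{-2/3}\ge L/N$. So $\eta'\le\eta\le\zeta\delta^{s-1}$. In all cases, therefore, $\eta\le1/3$, $\delta\ge1/N$, and
\[
\eta'+\eta^{m'+1}\le2\delta^{\beta-\beta_1},\qquad N^{-s}\le\delta^\beta,\qquad e^{-L}\le n^{-1}+C\delta^{s+1}.
\]
For monotone data the choice of $D$ gives
\[
R^{-D}e^{\zeta L}\le\delta^{\beta-\beta_1},\qquad2^D\le2e^{2\zeta L}\delta^{-(\beta-\beta_1)/(s-1/2)}.
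\]
Hence $\delta^{\beta_1}2^De^{\zeta L}$ is at most $2n^{3\zeta}\delta^{1/(2s-1)}$ in $\Mp$, and at most $2n^{3\zeta}\delta^{1/2}$ in the other three classes.

Now integrate the bounds of Lemma \ref{lem:core} over $t$, and apply Lemma \ref{lem:smooth}(b) and (c). This yields
\begin{equation}\label{eq:subject}
\|\E\hat Q-Q\|\le C(\delta^\beta+n^{-1}),\qquad\big(\E\|\hat Q-Q\|^2\big)^{1/2}\le C\delta^{1/(8s)}n^{3\zeta}.
\end{equation}
By \eqref{eq:interp}, $Y^*(t)$ has bias at most $C\delta^s$ and standard deviation at most $C(N\delta)^{-1/2}\le C\delta^{1/(8s)}$. For positive data, $\hat\tau=\int\bar Z_{m+2}$ has bias at most $CN^{-s}$ and variance at most $C/N$. So \eqref{eq:subject} also holds for $\hat\xi-\xi$.

Given all $(X_i,Y_i)$, the subject-level errors are independent. Put
\[
\bar W^2=n^{-1}\sum_iW_i^2=1+(x-\bar X)^T\hat\Sigma^{-1}(x-\bar X)=O_p(1).
\]
By \eqref{eq:subject}, the conditional root mean square of $d(\hat Y_\oplus(x),Y^{\rm or}_\oplus(x))$ is at most
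\begin{equation}\label{eq:avg}
C\bar W\big(\delta^\beta+n^{-1}+\delta^{1/(8s)}n^{3\zeta-1/2}\big).
\end{equation}
The weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\delta^{1/(8s)}n^{3\zeta-1/2}=n^{-\zeta}(\delta^{s+1})^{8\zeta}(n^{-1/2})^{1-8\zeta}\le n^{-\zeta}(\delta^{s+1}+n^{-1/2}).
\end{equation}
Since $\beta\le s+1$, the first claim follows.

With $V_i=(\xi_i,Q_i)$, the oracle is the projection of
\[
\bar V+(x-\bar X)^T\hat\Sigma^{-1}n^{-1}\sum_i(X_i-\bar X)V_i .
\]
The $V_i$ are bounded, so by (A4) each sample moment here is within $O_p(n^{-1/2})$ of its population value. This proves the second claim. In $\Pp$ we have $\delta^{s+1}=\max\{(N\log n)^{-(s+1)/2},N^{-s}\}$, which gives the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
By \eqref{eq:interp}, $\|\Lambda\bar Z_{m+1}-\theta\|_2\le CN^{-1/2}$. Apply \eqref{eq:sign} to this estimate with $h=N^{-1/2}$. Lemma \ref{lem:smooth}(b) then gives $\E|Q^*(u)-Q(u)|\le CN^{-1/2}$. As $|Q^*-Q|\le1$, it follows that $\|Q^*(u)-Q(u)\|_2\le CN^{-1/4}$. The function $q=\tau/(Y\circ Q)$ is Lipschitz, so $\|q^*(u)-q(u)\|_2\le CN^{-1/8}$.

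Let $S=\hat\tau-q^*(u)Y^*(t)$. The three objects $q^*$, $(\hat\tau,Y^*)$ and $T'$ use disjoint groups and are independent. Since $\tau=q(u)G'(Q(u))$, the bounds on $\hat\tau$ and $Y^*$ above give
\[
\E S=\tau-G'(t)\,\E q^*(u)+O(\delta^s),\qquad\|S\|_2\le C\big(\delta^{1/(8s)}+|t-Q(u)|\big).
\]
Lemma \ref{lem:core}, with the parameters of the preceding proof, gives
\[
|\E T'-H'(\omega\theta)|\le C\psi(\omega\theta)(\delta^s+n^{-1}),\qquad\|T'\|_2\le C\psi(\omega\theta)n^\zeta .
\]
Moreover $\omega\int_I\psi(\omega\theta)\,dt\le C$ and $\omega\int_I\psi(\omega\theta)|t-Q(u)|\,dt\le C\delta^{1/2}$. Therefore $\|\hat q(u)-q(u)\|_2\le C\delta^{1/(8s)}n^\zeta$, and
\[
\E\hat q(u)=\E q^*(u)\Big\{1-\omega\int_IG'H'(\omega\theta)\,dt\Big\}+\tau\omega\int_IH'(\omega\theta)\,dt+O(\delta^s+n^{-1}).
\]
By Lemma \ref{lem:smooth}(d), this equals $q(u)+O(\delta^s+n^{-1})$. Averaging as in \eqref{eq:avg} and \eqref{eq:amgm}, and treating the oracle average of the bounded functions $q_i$ as before, we obtain $\|\hat p-p\|=O_p(n^{-1/2}+\delta^s)$ for $p=\E[Wq]$. The size estimate converges at least as fast.

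By (A5), $Y_\oplus(x)=\E[W\tau]\,p^\dagger$, and $p$ is Lipschitz. For $p_1\in\mathcal D$, let $P_1$ and $P$ be the distribution functions of $p_1$ and $p$. Then
\[
p_1^\dagger-p^\dagger=\Big(\frac1{p_1}-\frac1p\Big)\circ P_1^{-1}+\Big(\frac1p\circ P_1^{-1}-\frac1p\circ P^{-1}\Big),
\]
and $\|P_1^{-1}-P^{-1}\|_\infty\le\|p_1-p\|/c_*$. Hence
\begin{equation}\label{eq:dagger}
\|p_1^\dagger-p^\dagger\|\le C\|p_1-p\|,
\end{equation}
where $C$ depends only on $c_*$ and the Lipschitz constant of $p$. Taking $p_1=\hat p$ completes the proof.
\end{proof}

\subsection{Lower bounds}

The priors come from the duality between polynomial approximation and moment matching (Lepski et al., 1999).

\begin{lemma}\label{lem:dual}
Let $g$ be continuous on $[-A,A]$ with $|g|\le1$, and let $K\ge1$. Suppose $|g(b_0)-g(0)|\ge1/2$ for some $0<b_0\le A/(10K)$. Then there are probability measures $\pi_0,\pi_1$ on $[-A,A]$ with equal moments up to order $K$ and $\int g\,d(\pi_1-\pi_0)\ge1/4$.
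\end{lemma}

\begin{proof}
Suppose a polynomial $p$ of degree at most $K$ satisfied $\|g-p\|_\infty<1/8$. Then $|p(b_0)-p(0)|>1/4$. But Bernstein's inequality $|p'(b)|\le K\|p\|_\infty(A^2-b^2)^{-1/2}$ bounds this difference by $2Kb_0/A\le1/5$. So no such $p$ exists. By the Hahn--Banach and Riesz theorems, there is a signed measure of total variation one that annihilates these polynomials and integrates $g$ to at least $1/8$. Take $\pi_1$ and $\pi_0$ to be twice its positive and negative parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $X$ independent of $Y$, so that $Y_\oplus(x)$ is the Fr\'echet mean. For (ii) and (iii) we use Le Cam's two-point argument. If two laws of the data are within $1/2$ in total variation, then under one of them any estimator errs by at least half the distance between the targets, with probability at least $1/4$. It suffices to treat each term of the rate separately.

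For (iii), note that $p\mapsto p^\dagger$ is an involution of $\mathcal D$ that preserves Lipschitz bounds up to a constant. By \eqref{eq:dagger}, it is enough to separate the mean quantile densities of two laws under which $\tau=1$ and $1/2\le Y\le2$. Such laws satisfy (A5).

\emph{The term $n^{-1/2}$.} Fix two distinct smooth functions $G$ with $G(0)=0$, $G(1)=1$ and $1/2\le G'\le2$. Mix the corresponding trajectories with weights $(1/2,1/2)$ or $(1/2+cn^{-1/2},1/2-cn^{-1/2})$. For small $c$, Pinsker's inequality bounds the total variation by $1/2$. The mean quantile functions, and their derivatives, differ in $L^2$ by a constant multiple of $n^{-1/2}$.

\emph{The term $N^{-s}$ in $\Pp$.} The trajectories $1$ and $1+N^{-s}t\sin^2(\pi Nt)$ are bounded in $C^s$ and agree on the grid. The means $\int Q$ of their shapes differ by $N^{-s}(1/24+o(1))$, which bounds their distance from below.

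\emph{Setup for the remaining terms.} Now let $L=\log n$, $a=(L/N)^\alpha\to0$, $K=\lceil6L\rceil$ and $A=c_1a$, where $c_1\le1$. Choose $h\in[A/(80K),A/(40K)]$ such that $1/(2\pi h)$ is an integer. Then $h\asymp\delta_0$. Let $\varphi$ be smooth, with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $\nu=6$ for positive data and $\nu=\lceil a^{-1/s}\rceil$ for monotone data. In both cases $A\nu\to0$.

We shall add to $G$ disjointly supported translates of $b\varphi(\nu t)$ with $|b|\le A$. This changes $G'$ by $o(1)$, and changes $Y$ by a function whose $C^s$ norm is bounded in terms of $s$. One such bump shifts the vector of measurements by $b$ times a fixed vector. The squared length of that vector is at most $CN$ for positive data and $N/\nu+1$ for monotone data. Both are at most $CL/a^2$. By sufficiency, the measurements on the support of the bump are equivalent to one observation from $\mathcal N(\mu b/A,1)$, and we choose $c_1$ so small that $\mu^2\le L/2$.

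Suppose $b$ has law $\pi_0$ or $\pi_1$, with equal moments up to order $K$. Expand the two likelihood ratios with respect to $\mathcal N(0,1)$ in Hermite polynomials, as in Cai and Low (2011). The terms of degree at most $K$ cancel. By the Cauchy--Schwarz inequality, the total variation between the two mixtures is at most
\begin{equation}\label{eq:tv}
\Big(\sum_{k>K}\frac{\mu^{2k}}{k!}\Big)^{1/2}\le2^{-K}e^{2\mu^2}\le n^{-3}.
\end{equation}

\emph{The regular classes.} We may assume $\nu\le n$, since otherwise $\delta_0^\beta\le a\le1/n$. Let $G_0$ be the inverse of $\Gamma(y)=y+h^\beta\sin(y/h)$ on $[0,1]$. It fixes $0$ and $1$, is bounded in $C^\beta$, and has derivative $1+o(1)$. Put
\[
G_b(t)=G_0(t)+\sum_{j=1}^\nu b_j\varphi(\nu t-j+1),\qquad b\in[-A,A]^\nu .
\]
The corresponding trajectories satisfy (A3), with $\rho=1$ and $G_b'=1+o(1)$. Apply Lemma \ref{lem:dual} to $g(b)=\cos(b/h)$ with $b_0=\pi h$. Draw the $b_j$ independently, all from $\pi_0$ or all from $\pi_1$. The data from different cells $((j-1)/\nu,j/\nu]$ and different subjects are independent. By \eqref{eq:tv}, the two laws of the data are within $n\nu n^{-3}\le1/n$.

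In the middle third of cell $j$, choose an interval $E_j$ whose length is a multiple of $2\pi h$ and at least $1/(4\nu)$. For $u\in E_j$, the point $\Gamma(u-b_j)$ is within $A+h^\beta=o(1/\nu)$ of $u$, so the $j$th bump equals $b_j$ there. Hence $Q_b(u)=\Gamma(u-b_j)$. The two priors have the same mean, so on $\bigcup_jE_j$ the mean quantile functions differ by
\[
h^\beta\{c'\sin(u/h)+c''\cos(u/h)\},\qquad c'=\int g\,d(\pi_1-\pi_0)\ge1/4,
\]
for some real $c''$. On that set, this function has $L^2$ norm at least $ch^\beta$, and its derivative has $L^2$ norm at least $ch^{\beta-1}$. This proves (ii) for the regular classes, and (iii).

\emph{The classes $\Pz$ and $\Mz$.} Fix a smooth function $G_*$ with $G_*(0)=0$ and $G_*(1)=1$ that equals $1/2$ on $[1/6,5/6]$ and has positive derivative elsewhere in $[0,1]$. Put
\begin{equation}\label{eq:end}
G_0(t)=(1-h^2)G_*(t)+h^2t,\qquad G_b(t)=G_0(t)+b\,\varphi\big(\nu(t-1)+1/2\big).
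\end{equation}
The bump is supported in $[11/12,1]$, where $G_0'\ge c$. Thus $G_b'>0$ and $\rho=1+b\ge1/2$, so (A3) holds. For $u$ near $1/2$ we have $Q_b(u)=G_0^{-1}((1+b)u)$. Define the continuous function
\[
g(b)=h^{-1}\int_{1/2-h}^{1/2}\{Q_b(u+h)-Q_b(u)\}\,du\in[0,1].
\]
As $h\to0$, the value $G_0^{-1}(1/2+hy)$ tends to $5/6$ for each $y>0$ and to $1/6$ for each $y<0$. So $g(0)\to2/3$. For $b=4h$, all arguments of $G_0^{-1}$ in $g(b)$ lie in $[1/2+h/2,1/2+4h]$, so $g(4h)\to0$.

Lemma \ref{lem:dual} therefore applies with $b_0=4h$, and by \eqref{eq:tv} the two laws of the data are within $n^{-2}$. Now $g(b)$ is the inner product of $Q_b$ with a fixed function of norm $(2/h)^{1/2}$. Hence the two mean quantile functions are at distance at least $(h/32)^{1/2}$. This completes (ii).

\emph{Part (i).} In $\Pz$ and $\Mz$, use \eqref{eq:end} with $h=A/4$. The preceding computation gives $\|Q_A-Q_0\|\ge cA^{1/2}$. In the regular classes, use \eqref{eq:end} with $G_0$ replaced by the identity. Then $Q_A(u)-Q_0(u)=Au$ on $[0,1/2]$. In all cases the two shapes are at distance at least $ca^{\beta_1}$.

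Let each subject have $b=0$ or $b=A$, independently and with equal probabilities. An estimator whose errors are all smaller than half this distance identifies all $n$ values of $b$. With $\Phi$ the standard normal distribution function, the probability of doing so is at most the Bayes probability
\[
\Phi(\mu/2)^n\le(1-ce^{-\mu^2/4})^n\le(1-cn^{-1/8})^n\to0 .\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bigot, J., Gouet, R., Klein, T. and L\'opez, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. \emph{Electron. J. Stat.} 12, 2253--2289.
\item Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
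\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Dupuy, J.-F., Loubes, J.-M. and Maza, E. (2011). Non parametric estimation of the structural expectation of a stochastic increasing function. \emph{Stat. Comput.} 21, 121--136.
\item Hestenes, M. R. (1941). Extension of the range of a differentiable function. \emph{Duke Math. J.} 8, 183--192.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Kundu, P. and M\"uller, H.-G. (2024). Decomposition-based intrinsic modeling of shape-constrained functional data. arXiv:2406.12817.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
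\item Liu, X. and M\"uller, H.-G. (2004). Functional convex averaging and synchronization for time-warped random curves. \emph{J. Amer. Statist. Assoc.} 99, 687--699.
\item Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.
\item Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.
\item Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
\end{list}

\end{document}
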